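# A Cube-Root Barrier for Design-Free Priors in a Conditional Moment Equality Model with Many Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** I find the best uniform posterior contraction rate available to a Bayesian who imposes a conditional moment equality and chooses the prior without seeing the instruments. The model has a scalar residual with an intercept, finitely many outcomes, and outcome probabilities bounded away from zero. The instruments are nonrandom points of an infinite set, each value occurs a bounded number of times, and identification is strong. A jackknife estimator is uniformly $\sqrt n$-consistent, and a prior that depends on the instruments contracts at the same rate. In contrast, every sequence of priors that does not depend on the instruments puts vanishing posterior mass within $o(n^{-1/3})$ of the truth, along some sequence of data-generating processes. Hence no such prior satisfies a uniform Bernstein–von Mises theorem. An explicit hierarchical prior, tuned to $n$, attains the rate $n^{-1/3}$. Fixed hierarchical priors with rich support can concentrate on the wrong parameter.

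## 1. Introduction

### 1.1. Overview

The restriction $E[g(W,\gamma)\mid Z]=0$ says nothing about the distribution of the instruments $Z$. A natural Bayesian strategy is therefore to condition on the realized instruments and place a prior on the conditional distribution of $W$. Walker (2024) develops this strategy. Under rate and prior invariance conditions, he proves a Bernstein–von Mises theorem (BvM) with the Chamberlain (1987) variance. Results of this kind give sufficient conditions on a prior. They leave open whether a suitable prior exists whenever frequentist inference is easy.

I study this question when the instrument sorts the observations into many small groups, as when cases are assigned to many judges. I call the list of realized instruments the *design*, and I call a prior *design-free* if it is chosen before the design is seen. It may still be tailored to the moment function, the target parameter, the strength of identification, and the approximate sample size. Throughout, outcomes take finitely many values, their probabilities are bounded away from zero, the residual is scalar with an intercept, and the prior imposes the moment restriction.

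There are three main results. The first is a lower bound for all design-free priors. Over a class of strongly identified experiments in which $\sqrt n$-inference is elementary, no such prior contracts uniformly faster than $n^{-1/3}$. Credible sets of smaller diameter have worst-case coverage tending to zero. Groups of sizes one and two suffice to create the problem.

The second result is that the exponent is exact. A hierarchical prior whose between-group variance is of order $n^{-1/3}$ contracts at rate $n^{-1/3}$. Priors that depend on the design attain $n^{-1/2}$, so ignoring the design costs a factor $n^{1/6}$.

The third result concerns conventional random-effects priors. A fixed hierarchical prior with rich support, such as a Dirichlet process for the distribution of group effects, concentrates on a wrong parameter value under some correctly specified sequence of experiments.

These results do not conflict with Walker's theorem. That theorem concerns a fixed i.i.d. distribution whose conditional moments can be learned at rate $o(n^{-1/4})$, and his priors do not impose the restriction. The results here are uniform statements about designs in which individual conditional distributions cannot be learned.

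### 1.2. Literature

The closest literature concerns limits of Bayesian inference in large models. Robins and Ritov (1997) study a sampling model with known selection probabilities that factor out of the likelihood. They show that estimators which ignore these probabilities cannot be uniformly consistent. Ritov, Bickel, Gamst and Kleijn (2014) give further examples in which natural priors fail, and discuss tailored priors that repair them. In the Robins–Ritov example, the frequentist uses information that the likelihood does not contain. Here the frequentist estimator is a function of the likelihood (Remark 1), so the obstruction is Bayes' rule itself. On the positive side, Müller and Norets (2016) construct coverage-inducing priors for a given experiment. Theorem 1 shows that no single prior is accurate for all designs.

A second literature concerns many instruments. Chamberlain and Imbens (2004) propose a random-effects approach. Bekker and van der Ploeg (2005) and Hausman, Newey, Woutersen, Chao and Swanson (2012) show that limited information maximum likelihood can be inconsistent under heteroskedasticity in unbalanced designs. Jackknife estimators avoid this problem (Angrist, Imbens and Krueger, 1999; Chao, Swanson, Hausman, Newey and Woutersen, 2012). The underlying difficulty is that group size may be related to group parameters, which is also known as informative cluster size (Williamson, Datta and Satten, 2003). These papers analyze particular likelihoods and estimators, and Theorem 3 is a nonparametric Bayesian relative of their findings. I am not aware of an earlier lower bound over all priors in this setting, or of the rate $n^{-1/3}$.

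A third literature designs priors for moment and panel models. Pelenis (2014) and Norets (2015) impose conditional mean restrictions through the prior. Lancaster (2002) and Arellano and Bonhomme (2009) seek priors that remove or reduce incidental parameter bias. Chib, Shin and Simoni (2022), Kankanala (2025), and Li, Kankanala and Ročková (2026) use empirical likelihoods, quasi-likelihoods or projections, to which the lower bound does not apply.

### 1.3. Outline

Section 2 describes the model and two $\sqrt n$ benchmarks. Section 3 states the lower bound. Section 4 studies hierarchical priors, and Section 5 concludes. All proofs are in the Appendix.

## 2. Bayesian Inference Framework

### 2.1. Assumptions about the Data-Generating Process

Outcomes take values in $\mathcal W$ and instruments in $\mathcal Z$. Functions on $\mathcal W$ are treated as column vectors, and $\|\cdot\|$ is the Euclidean norm on vectors and matrices. The residual is
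$$g_\gamma(w)=\rho(w,\beta)-\alpha,\qquad \gamma=(\alpha,\beta)\in\Gamma=[-A,A]\times\mathcal B .$$

**Assumption 1.**

1. $\mathcal W$ is finite and $\mathcal Z$ is infinite.
2. $\mathcal B\subset\mathbb R^d$, $d\ge1$, is compact and convex with nonempty interior. The function $\rho$ is real-valued and twice continuously differentiable in $\beta$ on a neighborhood of $\mathcal B$, and $A>\max|\rho|$.
3. For some $c>0$ and all $\gamma,\tilde\gamma\in\Gamma$, $\ \min_{\lambda\in\mathbb R}\|g_{\tilde\gamma}-\lambda g_\gamma\|\ge c\|\tilde\gamma-\gamma\|$.

Part 3 says that different parameters impose different restrictions. It implies that $\rho(\cdot,\beta)$ is never constant.

**Example 1.** In linear instrumental variables, $W=(Y,D)$ and $\rho(W,\beta)=Y-\beta^\top D$. Part 3 holds if $1,Y,D_1,\dots,D_d$ are linearly independent functions on $\mathcal W$. A binary outcome and a binary treatment satisfy this condition.

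Fix $0<\underline p<1/|\mathcal W|$. Let $\mathcal K_\gamma$ be the set of probability vectors $p$ on $\mathcal W$ with $\min_wp(w)\ge\underline p$ and $p^\top g_\gamma=0$. An *experiment* consists of a nonrandom design $z_1,\dots,z_{\tilde n}$, a true parameter $\gamma_0$, and conditional distributions $p_{0,z}\in\mathcal K_{\gamma_0}$. The observations $W_i\sim p_{0,z_i}$ are independent, and $\mathbf W$ denotes the sample. A *group* is the set of observations that share an instrument value.

Fix an integer $\bar T\ge2$. For $\kappa>0$, let $\mathcal E_n(\kappa)$ be the class of experiments that satisfy the next assumption.

**Assumption 2.**

1. $\tilde n\le n$, and each group has at most $\bar T$ members.
2. $\sum_{i<j:\,z_i=z_j}(p_{0,z_i}^\top g_\gamma)^2\ge\kappa n\|\gamma-\gamma_0\|^2$ for all $\gamma\in\Gamma$.
3. $\tilde n^{-1}\sum_ip_{0,z_i}(w)\ge\underline p+\kappa$ for all $w$.

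Part 2 is strong identification. In Example 1, it holds if a positive fraction of the sample lies in groups of size at least two, and $E[D\mid Z]$ has nondegenerate variance across those groups. It implies that $\tilde n$ is of order $n$.

### 2.2. Assumptions about the Prior

**Definition 1.** A *prior* is a joint law $\Pi$ for $\gamma\in\Gamma$ and $(p_z)_{z\in\mathcal Z}$ such that, for each $z$, $p_z\in\mathcal K_\gamma$ almost surely. The posterior $\Pi(\cdot\mid\mathbf W)$ uses the likelihood $\prod_ip_{z_i}(W_i)$. A sequence $\Pi_n$ is *design-free* if the same $\Pi_n$ is used for every experiment in $\mathcal E_n(\kappa)$.

A design-free prior may depend on $n$, $\kappa$, $\bar T$ and $g$. It need not have full support, and it may have any dependence across $z$.

**Definition 2.** A prior is *hierarchical* if it first draws $\gamma$ and a distribution $G$ on $\mathcal K_\gamma$, and then draws the $p_z$ independently from $G$.

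### 2.3. Two Benchmarks

Let $\hat\gamma$ minimize over $\Gamma$ the jackknife criterion
$$J(\gamma)=\sum_{i<j:\,z_i=z_j}g_\gamma(W_i)\,g_\gamma(W_j). \tag{1}$$

**Proposition 1.** *Under Assumption 1, for each $\kappa>0$ there is $C<\infty$ such that the following hold for all $n$.*

1. *$E\|\hat\gamma-\gamma_0\|\le Cn^{-1/2}$ for every experiment in $\mathcal E_n(\kappa)$.*
2. *For each design there is a prior $\Pi$ such that $E\,\Pi(\|\gamma-\gamma_0\|>Mn^{-1/2}\mid\mathbf W)\le CM^{-1/2}$, for all $M>0$ and every experiment in $\mathcal E_n(\kappa)$ with that design.*

Both parts use standard arguments. Part 1 and Markov's inequality give uniformly valid confidence sets of diameter $O(n^{-1/2})$. The prior in Part 2 is least favorable in the sense of Wald (1950).

**Remark 1 (Likelihood Principle).** The estimator $\hat\gamma$ depends only on the outcome counts in each group, and the likelihood function determines these counts. To see this, suppose that two samples have proportional likelihoods, and let $\Delta$ be the difference of their count vectors at some $z$. Then $\Delta^\top\log p$ is constant on every $\mathcal K_\gamma$. Each $p$ with entries above $\underline p$ lies on two such sets with nonproportional residuals. Differentiating along both shows that $\Delta(w)/p(w)$ is constant in $w$. This holds for an open set of $p$, so $\Delta=0$.

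## 3. The Cube-Root Barrier

### 3.1. Main Result

**Theorem 1.** *Suppose that Assumption 1 holds. There is $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0]$, every design-free sequence of priors $\Pi_n$, and every $\delta_n=o(n^{-1/3})$,*
$$\inf_{\mathcal E_n(\kappa)}E\,\Pi_n\big(\|\gamma-\gamma_0\|\le\delta_n\,\big|\,\mathbf W\big)\longrightarrow0 .$$
*The infimum may be restricted to experiments whose groups have size one or two.*

**Corollary 1.** *Under the conditions of Theorem 1, let $CS_n$ be any credible set with posterior probability at least $\pi$, where $\pi\in(0,1)$ is fixed. Then*
$$\inf_{\mathcal E_n(\kappa)}P\big(\gamma_0\in CS_n\ \text{ and }\ \operatorname{diam}(CS_n)\le\delta_n\big)\longrightarrow0 .$$
*Moreover, along some sequence of experiments in $\mathcal E_n(\kappa)$, the posterior of $\sqrt n(\gamma-\tilde\gamma_n)$ gives vanishing probability to every bounded set, for every $\sqrt n$-consistent estimator $\tilde\gamma_n$.*

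### 3.2. Comments about the Lower Bound

The intuition for the exponent is as follows. A Bayesian who does not see the design must regard groups of different sizes as draws from one population. Singletons then inform the Bayesian about the marginal distribution of observations in pairs. If the two kinds of groups differ, this information distorts the fitted within-pair dependence, which is what identifies $\beta$.

Suppose that the posterior has between-group variance $\epsilon$. The distortion then produces a bias of order $\epsilon$, while the posterior standard deviation is of order $(n\epsilon)^{-1/2}$. The two balance at $n^{-1/3}$. Lemma 3 in the Appendix makes this trade-off rigorous for arbitrary priors.

The difficulty is local. The proof uses only experiments whose numbers of singletons and pairs lie within $\varepsilon n$ of preassigned values, where $\varepsilon>0$ is arbitrary. Knowing these numbers to any fixed percentage does not help.

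The infinite instrument space is used only to reduce an arbitrary prior to a hierarchical one. For a general prior, the unfavorable instrument values depend on the prior. For a hierarchical prior, any distinct values will do.

Finally, Theorem 1 concerns posterior probabilities. It does not bound the accuracy of point estimators extracted from a posterior.

## 4. Hierarchical Priors

### 4.1. Attaining the Bound

Let $t=n^{-1/3}$, and define $\Pi_n^*$ as follows.

1. Draw $\beta$ uniformly from $\mathcal B$. Independently, draw $q$ uniformly from the probability vectors with all entries at least $\underline p+\kappa/2$. Set $\alpha=q^\top\rho(\cdot,\beta)$.
2. For each $z$, draw independent random signs $\xi_z(w)$, $w\in\mathcal W$. Let $\psi_z$ be the residual from the $L^2(q)$ projection of $\xi_z/\sqrt q$ on $1$ and $g_\gamma$.
3. Set $p_z(w)=q(w)\{1+\sqrt t\,\psi_z(w)\}$.

The $\psi_z$ are uniformly bounded, so $p_z\in\mathcal K_\gamma$ for large $n$.

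**Theorem 2.** *Suppose that Assumption 1 holds and $0<\kappa<1/|\mathcal W|-\underline p$. The design-free priors $\Pi_n^*$ satisfy, for every $M_n\to\infty$,*
$$\sup_{\mathcal E_n(\kappa)}E\,\Pi_n^*\big(\|\gamma-\gamma_0\|>M_nn^{-1/3}\,\big|\,\mathbf W\big)\longrightarrow0 .$$

### 4.2. Inconsistency of Conventional Priors

The prior $\Pi_n^*$ insists that groups are nearly identical. A prior that learns the distribution of group effects can do worse.

Call $\gamma$ *regular* if $\gamma\in\operatorname{int}(\Gamma)$, $g_\gamma(w)\ne0$ for every $w$, and $\mathcal K_\gamma$ contains a vector with all entries above $\underline p$. For each interior $\beta$, all but finitely many $\alpha$ in an open interval give a regular parameter.

**Theorem 3.** *Suppose that Assumption 1 holds, and let $\Pi$ be a fixed hierarchical prior. Suppose that the weak support of the law of $(\gamma,G)$ contains a pair $(\gamma_\circ,G_\circ)$ such that $\gamma_\circ$ is regular and the support of $G_\circ$ has nonempty interior in $\mathcal K_{\gamma_\circ}$. Then there are $\kappa>0$, a parameter $\gamma_0$ with $\beta_0\ne\beta_\circ$, and experiments in $\mathcal E_n(\kappa)$ with true parameter $\gamma_0$, along which*
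$$E\,\Pi(\|\gamma-\gamma_\circ\|>\delta\mid\mathbf W)\longrightarrow0\quad\text{for every }\delta>0 .$$

The support condition holds, for example, if regular parameters have positive prior probability and, given $\gamma$, $G$ is a Dirichlet process whose base measure has support $\mathcal K_\gamma$.

## 5. Conclusion and Extensions

In the model studied here, the design is ancillary and an estimator based on the conditional likelihood is $\sqrt n$-consistent. Nevertheless, a prior that imposes the model must depend on the design in order to contract uniformly at that rate. Without such dependence, the best rate is $n^{-1/3}$.

Several questions remain open. First, the proof uses finite outcomes and the bound $\underline p$, which applies to the prior as well as to the truth. Second, it uses nonrandom designs containing singletons and pairs. It does not cover i.i.d. instruments or classes in which all groups are larger. Third, it does not cover Walker's (2024) combination of an unrestricted prior with a minimum distance estimand. That estimand depends on the design even when the prior does not, and I do not know whether this is enough to break the barrier.

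## Appendix A. Proofs of Theorem 1 and Corollary 1

Constants $c$ and $C$ may change from line to line. They, and the constants implicit in $O(\cdot)$, depend only on the model and on objects that have been declared fixed.

### A.1. Notation

Let $\mathbb E$ be the Euclidean space of pairs $v=(v_1,v_2)$, where $v_1$ is a vector and $v_2$ is a symmetric matrix, both indexed by $\mathcal W$. Write $\bar v=v_1+2v_2\mathbf 1$.

In a design of singletons and pairs, the data define a count $N\in\mathbb E$. A singleton with outcome $w$ adds one to $N_1(w)$. A pair with outcomes $(w,w')$ adds one half to each of $N_2(w,w')$ and $N_2(w',w)$.

Let $\mathcal Q$ be the convex set of symmetric probability distributions $m$ on $\mathcal W^2$ with all entries at least $\underline p^2$. With logarithms taken entrywise, put
$$[m]=(m\mathbf 1,m),\qquad f(m)=(\log(m\mathbf 1),\log m).$$
Under a hierarchical prior, $m=\int pp^\top dG(p)$ belongs to $\mathcal Q$ and satisfies $mg_\gamma=0$. The likelihood of $(\gamma,G)$ is
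$$\exp\langle N,f(m)\rangle. \tag{2}$$

Let $\mathcal C_\gamma$ be the convex cone generated by the vectors $(p,0)$ and $(0,pp^\top)$ with $p\in\mathcal K_\gamma$. It is contained in the subspace
$$\mathbb V_\gamma=\{v:\ v_1^\top g_\gamma=0,\ v_2g_\gamma=0\}.$$
Writing $g=g_\gamma$, the orthogonal complement $\mathbb V_\gamma^\perp$ consists of the vectors
$$u(a,h)=\big(ag,\ g(a\mathbf 1+h)^\top+(a\mathbf 1+h)g^\top\big),\qquad a\in\mathbb R,\ h\in\mathbb R^{\mathcal W}.$$
Since $\|gk^\top+kg^\top\|^2\ge2\|g\|^2\|k\|^2$ for every vector $k$, we have $|a|+\|h\|\le C\|u(a,h)\|$. Also,
$$\langle v,u(a,h)\rangle=a\,\bar v^\top g+2h^\top v_2g. \tag{3}$$

Given a reference point $m_\circ\in\mathcal Q$, let $E_\circ$ denote expectation under $(X_1,X_2)\sim m_\circ$. Functions of one argument inside $E_\circ$ are evaluated at $X_1$ unless indicated otherwise. For $\phi\in\mathbb R^{\mathcal W}$ and $s\in\mathbb E$, define
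$$K\phi(x)=E_\circ[\phi(X_2)\mid X_1=x],\qquad K_0\phi=K\phi-E_\circ\phi,$$
$$(s\star\phi)(x)=E_\circ[s_2(X_1,X_2)\phi(X_2)\mid X_1=x].$$
By symmetry, $E_\circ[h\,K\phi]=E_\circ[\phi\,Kh]$.

For $m\in\mathcal Q$, let $s(m)=[m]/[m_\circ]-1$, entrywise. Then $s=s(m)$ satisfies
$$E_\circ[s_2(X_1,X_2)\mid X_1]=s_1(X_1),\qquad E_\circ s_1=0. \tag{4}$$
The restriction $mg_\gamma=0$ is equivalent to
$$Kg_\gamma+s\star g_\gamma=0. \tag{5}$$
The lower bound on the entries of $\mathcal Q$ and Pinsker's inequality give
$$\begin{gathered}\|s\|\le C\|m-m_\circ\|,\qquad \|f(m)-f(m_\circ)-s\|\le C\|s\|^2,\\ \langle[m_\circ],f(m)-f(m_\circ)\rangle\le-\tfrac12\|m-m_\circ\|^2.\end{gathered} \tag{6}$$

Finally, direct calculation gives two identities for $u=u(a,h)$, in which products of functions are pointwise:
$$E_\circ[u_2\mid X_1=\cdot\,]-u_1=g\,Kh+(a+h)Kg, \tag{7}$$
$$E_\circ[h\,(u\star g)]=\tfrac12E_\circ\big[\{g(X_1)h(X_2)+h(X_1)g(X_2)\}^2\big]+aE_\circ[g^2Kh+gh\,Kg]. \tag{8}$$
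The first term on the right of (8) is at least $c\|h\|^2$.

### A.2. Technical Lemmas

The first lemma is a subsequence principle of a familiar type (see Aldous, 1977).

**Lemma 1.** *For every prior $\Pi$ there is a hierarchical prior $\Pi^\infty$ with the following property. For every experiment, closed set $F\subseteq\Gamma$ and $\eta>0$, the groups can be assigned new, distinct instrument values so that*
$$E\,\Pi(\gamma\in F\mid\mathbf W)\le E\,\Pi^\infty(\gamma\in F\mid\mathbf W)+\eta .$$

*Proof.* Identify a countable subset of $\mathcal Z$ with $\mathbb N$. For $i_1<\dots<i_k$, the law of $(\gamma,p_{i_1},\dots,p_{i_k})$ lies in a compact metric space of probability measures. Ramsey's (1930) theorem states that, for any finite coloring of the $k$-element subsets of an infinite set, there is an infinite subset whose $k$-element subsets all have one color. Apply it to successively finer finite partitions of these compact spaces, and diagonalize. This yields an infinite set $I\subseteq\mathbb N$ such that, for every $k$, the laws converge weakly as $i_1\to\infty$ with all indices in $I$.

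The limits are consistent under deletion of any $p$-coordinate. They therefore define a sequence $(\gamma,\tilde p_j)_{j\ge1}$, all of whose subsequences have the same law. By Ryll-Nardzewski's theorem (Kallenberg, 2005, Theorem 1.1), such a sequence is i.i.d. conditional on a random probability measure. Here that measure has the form $\delta_\gamma\otimes G$. The set $\{(\gamma,p):p\in\mathcal K_\gamma\}$ is closed, so $G$ is supported on $\mathcal K_\gamma$. This defines $\Pi^\infty$.

Now assign the groups increasing labels in $I$, and let the smallest label tend to infinity. For each of the finitely many possible samples, the likelihood is continuous and positive. The denominator in Bayes' formula converges to its value under $\Pi^\infty$. Because $F$ is closed, the limit superior of the numerator is at most its value under $\Pi^\infty$. ∎

**Lemma 2.** *Let $\gamma_*$ be regular. Then $\mathcal C_{\gamma_*}$ has nonempty interior in $\mathbb V_{\gamma_*}$. Fix $\nu$ in this interior with $\bar\nu^\top\mathbf 1<1$. There are $\varepsilon_0,\kappa_0>0$ such that the following holds for all large $n$. If $\tilde\nu\in\mathbb V_\gamma$ and $\|\gamma-\gamma_*\|+\|\tilde\nu-\nu\|\le\varepsilon_0$, then some experiment in $\mathcal E_n(\kappa_0)$, consisting of singletons and pairs, has true parameter $\gamma$ and satisfies $E\|N-n\tilde\nu\|^2\le Cn$.*

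*Proof.* Call $p$, and the generators $(p,0)$ and $(0,pp^\top)$, *strict* if all entries of $p$ exceed $\underline p$. The positive multiples of strict $p\in\mathcal K_{\gamma_*}$ form a nonempty open subset of $g_{\gamma_*}^\perp$. A linear or quadratic form that vanishes on this set vanishes on $g_{\gamma_*}^\perp$. Hence the strict generators span $\mathbb V_{\gamma_*}$, which proves the first claim.

The convex cone of strict generators is dense in $\mathcal C_{\gamma_*}$, so it contains the interior of $\mathcal C_{\gamma_*}$. Subtracting from $\nu$ a small multiple of the sum of a finite spanning family leaves an interior point. Therefore $\nu=\sum_jc_jv_j$, where all $c_j>0$ and the finitely many strict generators $v_j$ span $\mathbb V_{\gamma_*}$.

Choose $\chi$ with $\chi^\top\mathbf 1=0$ and $\chi^\top g_{\gamma_*}\ne0$. Replace the vector $p$ in each $v_j$ by $p-\chi\,(p^\top g_\gamma)/(\chi^\top g_\gamma)$. For $\gamma$ near $\gamma_*$, this gives strict generators $v_j(\gamma)$ of $\mathcal C_\gamma$ that are continuous in $\gamma$. They span $\mathbb V_\gamma$, because its dimension is constant. For small $\varepsilon_0$, it follows that $\tilde\nu=\sum_j\tilde c_jv_j(\gamma)$ with $\tilde c_j\ge c_j/2$.

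Use $\lfloor n\tilde c_j\rfloor$ groups with the size and distribution described by $v_j(\gamma)$. Then $EN=n\tilde\nu+O(1)$, and independence across groups gives the second moment bound. Parts 1 and 3 of Assumption 2 hold for small $\varepsilon_0$ and $\kappa_0$. The distributions used for pairs span $g_\gamma^\perp$, uniformly for $\gamma$ near $\gamma_*$. The sum in Part 2, evaluated at $\tilde\gamma$, is therefore at least $cn\min_\lambda\|g_{\tilde\gamma}-\lambda g_\gamma\|^2$. Assumption 1.3 completes the proof. ∎

The next lemma is the main step. It moves the true parameter by a distance of order $t$, while the expected log-likelihood ratio in favor of the new parameter increases by at most order $nt^3$.

**Lemma 3.** *Fix $\gamma_*$ and $\nu$ as in Lemma 2, and fix $\varepsilon\in(0,1]$. There are $t_0,C>0$ with the following property. Suppose that $0<t\le t_0$, $m_\circ\in\mathcal Q$, and*
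$$\|\gamma_\circ-\gamma_*\|\le t,\qquad \|m_\circ g_{\gamma_\circ}\|\le t^2 .$$
*Then there is a unit vector $b\in\mathbb R^d$ such that, for each $\tau\in[t,2t]$, there are $\gamma_\tau=(\alpha_\tau,\beta_\circ+\tau b)$ and $\nu_\tau\in\mathbb V_{\gamma_\tau}$ with $\|\gamma_\tau-\gam_*\|\le Ct$, $\|\nu_\tau-\nu\|\le3\varepsilon$, and*
$$\langle\nu_\tau-\nu,\ f(m)-f(m_\circ)\rangle\le-\tfrac{\varepsilon}{4}\|m-m_\circ\|^2+Ct^3 \tag{9}$$
*for all $m\in\mathcal Q$ and $\gamma$ satisfying $mg_\gamma=0$ and $\|\gamma-\gamma_\tau\|\le t/2$.*

*Proof.* The argument has four steps. Step 1 chooses the new parameter. Step 2 embeds the relevant $m$ in a convex set. Step 3 proves an inequality at each point of that set. Step 4 uses it to construct one perturbation that works at all points.

**Step 1.** Let $\dot\rho$ be the $|\mathcal W|\times d$ Jacobian of $\rho$ at $\beta_\circ$. Choose a unit vector $b$ that maximizes $\|K_0\dot\rho\,b\|$, and call the maximum $\lambda$.

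Put $\xi=\nu+\varepsilon[m_\circ]$, and define $\alpha_\tau$ by $\bar\xi^\top g_{\gamma_\tau}=0$. Since $\nu\in\mathbb V_{\gamma_*}$ and $m_\circ g_{\gamma_*}=O(t)$, both $\bar\xi^\top g_{\gamma_*}$ and $\xi_2g_{\gamma_*}$ are $O(t)$. Hence $\|\gamma_\tau-\gamma_*\|\le Ct$.

From now on, write $g=g_{\gamma_\tau}$ and $\mathbb V=\mathbb V_{\gamma_\tau}$. For small $t$,
$$\min_w|g(w)|\ge c,\qquad Kg=O(t),\qquad \xi_2g=O(t).$$
Let $-r_0$ be the orthogonal projection of $\xi$ on $\mathbb V^\perp$, so that $\xi+r_0\in\mathbb V$. By (3) and the choice of $\alpha_\tau$,
$$|\langle r_0,u(a,h)\rangle|\le Ct\|h\|. \tag{10}$$
In particular, $\|r_0\|\le Ct$.

**Step 2.** For a sufficiently large constant $C_0$, let $\mathcal S$ be the set of triples $(s,\phi,\sigma)\in\mathbb E\times\mathbb R^{\mathcal W}\times\mathbb R$ such that $s$ satisfies (4) and
$$\max\{\|s\|,\|K_0g\|\}\le\sigma\le C_0,\qquad\|\phi\|\le C_0t,\qquad\|s\star g-K\phi\|\le C_0t(\sigma+t). \tag{11}$$
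This set is compact and convex, and it contains $(0,0,\|K_0g\|)$.

Take $(m,\gamma)$ as in the statement. Set $s=s(m)$, $\phi=g_{\gamma_\circ}-g_\gamma$ and $\sigma=\max\{\|s\|,\|K_0g\|\}$. By (5),
$$s\star g-K\phi=s\star(g-g_\gamma)-Kg_{\gamma_\circ}=O(t\sigma+t^2),$$
so $(s,\phi,\sigma)\in\mathcal S$.

The operator $K_0$ annihilates constants, and $K_0g_{\gamma_\circ}=O(t^2)$. Taylor expansion and the choice of $b$ therefore give
$$\|K_0g\|\le2\lambda t+Ct^2,\qquad \|K_0g_\gamma\|\ge\lambda t/2-Ct^2 .$$
By (5), $\|K_0g_\gamma\|\le C\|s\|$. It follows that this triple satisfies
$$\sigma\le C(\|m-m_\circ\|+t^2). \tag{12}$$

**Step 3.** Fix $\eta\in(0,1)$. Constants that depend on $\eta$ are written $C_\eta$. For an arbitrary $(s,\phi,\sigma)\in\mathcal S$, decompose
$$s=u(a,h)+e,\qquad e\in\mathbb V .$$
Then $|a|+\|h\|+\|e\|\le C\sigma$. I claim that
$$\langle r_0,s\rangle\le\eta\|e\|+\eta\sigma^2+C_\eta t^3. \tag{13}$$
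By (10), the left side is at most $Ct\|h\|\le C't\sigma$. The claim is immediate if $\sigma\ge C't/\eta$, so assume $\sigma\le C_\eta t$.

The two equations in (4), together with (7), give
$$g\,Kh+(a+h)Kg=O(\|e\|),\qquad aE_\circ g=O(\|e\|).$$
Moreover, $aKg=aE_\circ g+aK_0g=O(\|e\|+\sigma^2)$ and $h\,Kg=O(t\|h\|)$. Because $|g|$ is bounded away from zero,
$$\|Kh\|\le C(\|e\|+\sigma^2+t\|h\|). \tag{14}$$

Next, multiply $s\star g-K\phi$ by $h$ and apply $E_\circ$. Identity (8), the last bound in (11), and $E_\circ[hK\phi]=E_\circ[\phi Kh]$ yield
$$c\|h\|^2\le C\big\{(|a|+t)\|Kh\|+(t|a|+\|e\|+t\sigma+t^2)\|h\|\big\}.$$
Now use $|a|,\|h\|,\sigma\le C_\eta t$ and substitute (14):
$$\|h\|^2\le C_\eta\big\{t(\|e\|+\sigma^2)+t^2\|h\|\big\}.$$
Solving this quadratic inequality,
$$Ct\|h\|\le C_\eta\big\{t^{3/2}(\|e\|+\sigma^2)^{1/2}+t^3\big\}.$$
The inequality $xy\le\eta x^2+y^2/(4\eta)$ now proves (13).

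**Step 4.** For $v\in\mathbb V$ with $\|v\|\le\eta$ and $(s,\phi,\sigma)\in\mathcal S$, consider the function
$$\langle r_0+v,s\rangle-\eta\sigma^2 .$$
Its minimum over $v$ equals $\langle r_0,s\rangle-\eta\|e\|-\eta\sigma^2$, which is at most $C_\eta t^3$ by (13). The function is continuous, affine in $v$ and concave in $(s,\phi,\sigma)$, and both domains are compact and convex. The minimum and maximum can therefore be interchanged (Sion, 1958). This gives a single $v$ such that $r=r_0+v$ satisfies
$$\langle r,s\rangle\le\eta\sigma^2+C_\eta t^3\quad\text{on all of }\mathcal S .$$

Set $\nu_\tau=\xi+r\in\mathbb V$. For $(m,\gamma)$ as in the statement, (6) and (12) give
$$\langle\varepsilon[m_\circ]+r,\ f(m)-f(m_\circ)\rangle\le\big\{-\tfrac\varepsilon2+C(\eta+t)\big\}\|m-m_\circ\|^2+C_\eta t^3 ,$$
where $C$ does not depend on $\eta$. Choose $\eta$ and $t_0$ so small that $C(\eta+t_0)\le\varepsilon/4$ and $\|r\|\le\varepsilon$. Since $\|[m_\circ]\|\le2$, this proves the lemma. ∎

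### A.3. Proof of Theorem 1

Fix $\gamma_*,\nu,\varepsilon_0,\kappa_0$ as in Lemma 2, and fix $0<\varepsilon\le\min\{1,\varepsilon_0/4\}$. The classes $\mathcal E_n(\kappa)$ grow as $\kappa$ decreases, and they are unchanged by relabeling instrument values. By Lemma 1, it suffices to consider hierarchical priors.

Suppose that the conclusion fails. Then there is a fixed $\omega>0$ such that, along a subsequence,
$$E\,\Pi_n(\|\gamma-\gamma_0\|\le\delta_n\mid\mathbf W)\ge2\omega \tag{15}$$
for every experiment in $\mathcal E_n(\kappa_0)$ that consists of singletons and pairs. We may assume $\delta_n>0$. Put $t=n^{-1/3}$. Fix $M$ so large that $P(\|N-n\tilde\nu\|>M\sqrt n)\le\omega$ in all the experiments supplied by Lemma 2.

**Step 1.** I first choose a reference posterior and a reference point. Apply (15) to the experiment associated with $(\gamma_*,\nu)$. There is a realized count $N_*$ with $\|N_*-n\nu\|\le M\sqrt n$ whose posterior $\mu$ for $(\gamma,m)$ satisfies
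$$\mu(A_*)\ge\omega,\qquad A_*=\{\|\gamma-\gamma_*\|\le\delta_n\}.$$

Partition the space of matrices into cubes $B$ of side $n^{-1/2}$, and set
$$I(B)=\int\exp\{-\tfrac\varepsilon8\,n\operatorname{dist}(m,B)^2\}\,d\mu,\qquad A_B=A_*\cap\{m\in B\}.$$
Summing the integrand over the lattice of cubes gives $\sum_BI(B)\le C$. Since $\sum_B\mu(A_B)\ge\omega$, some cube satisfies
$$\mu(A_B)>0,\qquad I(B)\le C\mu(A_B)/\omega. \tag{16}$$

Let $(\gamma_\circ,m_\circ)$ be the mean of $(\gamma,m)$ under $\mu(\cdot\mid A_B)$. Then $m_\circ\in\mathcal Q$ lies in the closure of $B$, and $\|\gamma_\circ-\gamma_*\|\le\delta_n$. Because $mg_\gamma=0$, the vector $m_\circ g_{\gamma_\circ}$ is the conditional mean of $m(g_{\gamma_\circ}-g_\gamma)$. Expand $g_\gamma$ around $\gamma_\circ$. In the linear term, $m$ can be replaced by $m-m_\circ$, since $\gamma-\gamma_\circ$ has mean zero. Hence
$$\|m_\circ g_{\gamma_\circ}\|\le C(\delta_nn^{-1/2}+\delta_n^2)=o(t^2).$$
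Lemma 3 therefore applies for large $n$.

**Step 2.** Let $L=\lfloor t/(3\delta_n)\rfloor$, which tends to infinity. For $j=1,\dots,L$, let $(\gamma_j,\nu_j)$ be given by Lemma 3 with $\tau=t+3j\delta_n$. The sets $A_j=\{\|\gamma-\gamma_j\|\le\delta_n\}$ are disjoint. For large $n$, Lemma 2 supplies an experiment in $\mathcal E_n(\kappa_0)$ for each $(\gamma_j,\nu_j)$. By (2), its posterior satisfies
$$\Pi_n(A_j\mid\mathbf W)=\frac{\int_{A_j}e^{H(m)}d\mu}{\int e^{H(m)}d\mu},\qquad H(m)=\langle N-N_*,\ f(m)-f(m_\circ)\rangle. \tag{17}$$
This identity uses the fact that all the experiments share one prior.

**Step 3.** Under $\mu(\cdot\mid A_B)$, the vector $s(m)$ has mean zero and norm $O(n^{-1/2})$. By (6), $f(m)-f(m_\circ)$ has mean $O(n^{-1})$. Since $\|N-N_*\|\le2n$, Jensen's inequality bounds the denominator in (17) below by $c\,\mu(A_B)$.

On the event $\|N-n\nu_j\|\le M\sqrt n$, inequality (9) and $nt^3=1$ give, on $A_j$,
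$$H(m)\le C-\tfrac\varepsilon4n\|m-m_\circ\|^2+CM\sqrt n\,\|m-m_\circ\|\le C'-\tfrac\varepsilon8n\operatorname{dist}(m,B)^2 .$$
The complementary event has probability at most $\omega$.

Take the expectation of (17) in the $j$th experiment, and sum over $j$. By (15), the disjointness of the $A_j$, and (16),
$$2\omega L\le\omega L+\frac{C\,I(B)}{\mu(A_B)}\le\omega L+\frac{C}{\omega}.$$
This contradicts $L\to\infty$. ∎

### A.4. Proof of Corollary 1

If $\gamma_0\in CS_n$ and $\operatorname{diam}(CS_n)\le\delta_n$, then the ball in Theorem 1 has posterior probability at least $\pi$. Markov's inequality gives the first claim.

For the second claim, apply Theorem 1 with $\delta_n=n^{-2/5}$, and choose experiments that approach the infimum. If $\tilde\gamma_n$ is $\sqrt n$-consistent along these experiments, then every set $\{\sqrt n\|\gamma-\tilde\gamma_n\|\le R\}$ lies in that ball with probability tending to one. ∎

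## Appendix B. Remaining Proofs

### B.1. Proof of Proposition 1

**Step 1.** The expectation of (1) is the sum in Assumption 2.2. Thus
$$\kappa n\|\gamma-\gamma_0\|^2\le EJ(\gamma)\le C\tilde n\|\gamma-\gamma_0\|^2,\qquad J(\gamma)-EJ(\gamma)=g_\gamma^\top\Xi\,g_\gamma, \tag{18}$$
where $\Xi$ is the centered matrix of within-group pair counts. Groups are independent and have bounded size, so $E\|\Xi\|^2\le Cn$. The inequality $J(\hat\gamma)\le J(\gamma_0)$ gives
$$\kappa n\|\hat\gamma-\gamma_0\|^2\le C\|\Xi\|\,\|\hat\gamma-\gamma_0\|,$$
which proves Part 1.

**Step 2.** Fix a design that occurs in $\mathcal E_n(\kappa)$. Let $\Theta$ be the compact set of values $\theta=(\gamma_0,p_{0,z_1},\dots,p_{0,z_{\tilde n}})$ that give an experiment in $\mathcal E_n(\kappa)$. A distribution on $\Theta$ defines a prior once we set $p_z=p_{z_1}$ at unobserved $z$.

For a distribution $Q$ on $\Gamma$, use as loss the continuous ranked probability score (Gneiting and Raftery, 2007), summed over coordinates:
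$$\mathcal L(Q,\gamma_0)=\sum_k\int\big(Q(\gamma_k\le x)-1\{\gamma_{0,k}\le x\}\big)^2dx .$$
Let $R(\theta,\Pi)$ be the risk of reporting the posterior under $\Pi$. This function is jointly continuous, because the sample space is finite and the likelihood is continuous and positive. The posterior minimizes Bayes risk, and a point mass at $\hat\gamma$ has loss $\|\hat\gamma-\gamma_0\|_1$. By Part 1,
$$R(\Pi):=\int R(\theta,\Pi)\,d\Pi(\theta)\le Cn^{-1/2}.$$

Let $\Pi$ maximize $R(\Pi)$, and put $\Pi_x=(1-x)\Pi+x\delta_\theta$. Then
$$R(\Pi)\ge R(\Pi_x)\ge(1-x)R(\Pi)+xR(\theta,\Pi_x).$$
Letting $x\downarrow0$ gives $R(\theta,\Pi)\le R(\Pi)\le Cn^{-1/2}$ for every $\theta\in\Theta$. Finally, for $y>0$,
$$Q(|\gamma_k-\gamma_{0,k}|>y)\le2\{\mathcal L(Q,\gamma_0)/y\}^{1/2}.$$
A union bound and Jensen's inequality prove Part 2. ∎

### B.2. Proof of Theorem 2

**Step 1.** The vector $\xi_z/\sqrt q$ has identity covariance in $L^2(q)$. Hence, given $(q,\beta)$,
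$$E[\psi_z(w)\psi_z(w')]=\frac{1\{w=w'\}}{q(w)}-1-\frac{g_\gamma(w)g_\gamma(w')}{V(q,\beta)},$$
where $V(q,\beta)=\operatorname{Var}_q\rho(W,\beta)\ge c$.

Odd moments of $\psi_z$ vanish. Integrating $\psi_z$ out of each group's likelihood and expanding the logarithm therefore gives the log-likelihood
$$\ell(q,\beta)=\tilde n\,\hat p^\top\log q+tU(q)-t\,\frac{J(\gamma)}{V(q,\beta)}+t^2R_n(q,\beta). \tag{19}$$
Here $\hat p$ is the empirical distribution of the outcomes, $\gamma=(q^\top\rho(\cdot,\beta),\beta)$, and $U$ does not depend on $\beta$. Because group sizes are bounded, $U$, $J/V$ and $R_n$ have Lipschitz constants at most $Cn$ in $(q,\beta)$.

Work on the event $\{\|\Xi\|\le nt,\ \|\hat p-E\hat p\|\le t\}$. Its complement has probability at most $C/(nt^2)\to0$.

**Step 2.** Fix $\beta$. By Assumption 2.3, the prior for $q$ gives mass at least $cn^{-|\mathcal W|}$ to $\{\|q-\hat p\|\le1/n\}$. On this set, $\ell(q,\beta)\ge\ell(\hat p,\beta)-C$. In general, Pinsker's inequality and $\tilde n\ge cn$ give
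$$\ell(q,\beta)-\ell(\hat p,\beta)\le-cn\|q-\hat p\|^2+Cnt\|q-\hat p\| .$$
For a sufficiently large constant $C_1$, the posterior probability of $\{\|q-\hat p\|>C_1t\}$ is therefore at most $Cn^{|\mathcal W|}\exp(-nt^2)\to0$.

**Step 3.** Fix $q$ with $\|q-\hat p\|\le C_1t$, and put $x=\|\beta-\beta_0\|/t$. Since $\alpha_0=(E\hat p)^\top\rho(\cdot,\beta_0)$,
$$tx\le\|\gamma-\gamma_0\|\le Ct(1+x).$$
By (18) and $nt^3=1$, the term $tEJ/V$ lies between $cx^2$ and $C(1+x^2)$. Between $\beta_0$ and $\beta$, each of $t(J-EJ)/V$ and $t^2R_n$ changes by at most $Cx$. Thus (19) gives
$$-C(1+x^2)\le\ell(q,\beta)-\ell(q,\beta_0)\le C-cx^2 .$$
By convexity, $\mathcal B\cap\{x\le1\}$ has volume at least $ct^d$. The posterior probability of $\{x>M\}$ given $q$ is consequently at most $Ce^{-cM^2}$. All bounds are uniform over $\mathcal E_n(\kappa)$, so the theorem follows. ∎

### B.3. Proof of Theorem 3

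Fix $m_\circ=\int pp^\top dG_\circ$ and $g=g_{\gamma_\circ}$, and use the notation of Appendix A.1. The proof constructs an experiment whose best-fitting $m$ is $m_\circ$, although its true parameter differs from $\gamma_\circ$.

**Step 1.** A linear or quadratic form that vanishes on the support of $G_\circ$ vanishes on $g^\perp$. This has two consequences. First, $\ker K=\ker m_\circ=\mathbb Rg$. Second, no nonzero linear functional on $\mathbb V_{\gamma_\circ}$ is nonnegative on $\mathcal C_{\gamma_\circ}$ and zero at $[m_\circ]$. Hence $[m_\circ]$ is an interior point of $\mathcal C_{\gamma_\circ}$ in $\mathbb V_{\gamma_\circ}$.

Suppose that $m\in\mathcal Q$ and $mg_\gamma=0$, and let $s=s(m)$. Assumption 1.3 and (5) give
$$c\|\gamma-\gamma_\circ\|\le\|Kg_\gamma\|\le C\|s\|. \tag{20}$$
Therefore $s\star g=-Kg_\gamma+O(\|s\|^2)$. Define
$$\mathbb T=\{s\in\mathbb E:\ s\text{ satisfies (4) and }s\star g\in\operatorname{range}K\}.$$
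Within the subspace defined by (4), $\mathbb T$ is the kernel of a fixed linear map. It follows that
$$\operatorname{dist}(s(m),\mathbb T)\le C\|s(m)\|^2. \tag{21}$$

**Step 2.** Suppose that $u(a,h)\in\mathbb T$. Since $Kg=0$ and $g$ has no zero entries, (4) and (7) give $Kh=0$. Writing $u\star g=K\phi$, we get $E_\circ[h(u\star g)]=E_\circ[\phi Kh]=0$. Identity (8) then gives $h=0$. Thus $\mathbb T\cap\mathbb V_{\gamma_\circ}^\perp\subseteq\mathbb Ru_0$, where $u_0=u(1,0)$.

Let $\mathbb T_0$ be a linear complement of $\mathbb Ru_0$ in $\mathbb T+\mathbb Ru_0$. Then $\mathbb T_0\cap\mathbb V_\gamma^\perp=\{0\}$ at $\gamma=\gamma_\circ$, and hence for all nearby $\gamma$. Let $\nu(\gamma)$ be the orthogonal projection of $[m_\circ]$ on $\mathbb V_\gamma\cap\mathbb T_0^\perp$. This subspace has constant dimension near $\gamma_\circ$, so $\nu(\gamma)$ is continuous there. Also $\nu(\gamma_\circ)=[m_\circ]$, because $[m_\circ]$ is orthogonal to $u_0$ and, by (4), to $\mathbb T$.

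Using (3) and $\nu(\gamma)\in\mathbb V_\gamma$,
$$\langle\nu(\gamma),u_0\rangle=\bar\nu(\gamma)^\top(g-g_\gamma)=(\alpha-\alpha_\circ)\,\bar\nu(\gamma)^\top\mathbf 1+O(\|\beta-\beta_\circ\|).$$
For $\beta\neq\beta_\circ$ close to $\beta_\circ$, this expression changes sign as $\alpha$ ranges over $|\alpha-\alpha_\circ|\le C\|\beta-\beta_\circ\|$. There are therefore points $\gamma_0$ arbitrarily close to $\gamma_\circ$, with $\beta_0\ne\beta_\circ$, such that $\nu(\gamma_0)\perp\mathbb T$.

**Step 3.** For such a $\gamma_0$, the vector $r=\nu(\gamma_0)-[m_\circ]$ is orthogonal to $\mathbb T$. Choose $\gamma_0$ close enough to $\gamma_\circ$. By (6) and (21), every $m$ allowed by the prior then satisfies
$$\langle\nu(\gamma_0),f(m)-f(m_\circ)\rangle\le(-\tfrac12+C\|r\|)\|m-m_\circ\|^2\le-\tfrac14\|m-m_\circ\|^2. \tag{22}$$
Lemma 2, applied at $(\gamma_\circ,[m_\circ]/4)$, supplies experiments in some $\mathcal E_n(\kappa)$ with true parameter $\gamma_0$ and $N/n\to\nu(\gamma_0)/4$ in probability.

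The conclusion follows as in Berk (1966). By (2), the log-likelihood ratio against $m_\circ$, divided by $n$, converges uniformly in probability to one quarter of the left side of (22). This limit is continuous, vanishes at $m_\circ$, and is bounded above by a negative constant outside any neighborhood of $m_\circ$. Every neighborhood of $m_\circ$ has positive prior probability. The posterior of $m$ therefore concentrates at $m_\circ$. By (20), the posterior of $\gamma$ concentrates at $\gamma_\circ$. ∎
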